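# Landmark Ordinal Embedding with Enough Anchors: A Single-Shell Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Landmark ordinal embedding locates a point by ranking it among $m$ known sample points according to distance from each of several anchors. Anderton and Aslam (2019) state an error bound of order $\frac1m\ln\frac m\delta$ for anchors chosen by farthest-first traversal. We give a short proof of this rate which examines only one anchor per candidate position. It applies to any density that has bounded, connected support and is bounded below on some ball. It requires both $m/\ln(m/\delta)$ and the number of anchors to exceed constants depending on the density. The original claim allows just $d+1$ anchors in $\mathbb R^d$, and we show that in this form it is false. For so few anchors we prove a weaker bound, which depends on their width and on $1/\delta$.

## 1. Introduction

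Let $\mathcal S$ consist of $m$ i.i.d. draws, with known positions, from a probability measure $\mu$ on $\mathbb R^d$. The anchors $\mathcal A\subseteq\mathcal S$ are chosen by *farthest-first traversal*: start from any sample point, and repeatedly add a sample point whose distance to the chosen set is largest. Call $\hat x\in\mathbb R^d$ *consistent* with $x$ if, for every anchor $a$, no $s\in\mathcal S$ has $\|s-a\|$ strictly between $\|x-a\|$ and $\|\hat x-a\|$. Any point that reproduces the rank of $x$ at every anchor is consistent with $x$.

Theorem 2 of Anderton and Aslam (2019) concerns a Lipschitz-smooth measure on a bounded, connected domain, with $m$ large and $|\mathcal A|\ge d+1$. It asserts that, with probability $1-\delta$, any point consistent with a data point $x$ is within $\frac{cd}{m}\ln\frac m\delta$ of it, where $c$ depends on the measure. (We worked from their appendix, and reconstruct this statement from the proof there and from memory of the main text.) We prove the following.

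**Theorem 1 (Embedding Accuracy).** *Let $\mu$ have connected support $K$ of diameter $D<\infty$, and a density that is at least some $\lambda>0$ on some ball. There are constants $k_0,c$, depending only on $\mu$, with the following property. If $\delta\in(0,1)$, $|\mathcal A|\ge k_0$ and $m\ge c\ln\frac m\delta$, then with probability at least $1-\delta$,*
$$\|x-\hat x\|<\frac{cD}{m}\ln\frac m\delta$$
*for all $x\in K$ and all $\hat x\in\mathbb R^d$ consistent with $x$.*

Every Lipschitz density is bounded below on some ball, as is every density continuous on an open domain. We assume nothing about the boundary of $K$. One event covers all $x\in K$, and hence a data set of any size. The condition on $m$ says only that the bound is at most $D$.

Theorem 1 departs from the original statement by requiring $k_0$ anchors in place of $d+1$. Some change is unavoidable.

**Theorem 2 (Failure with $d+1$ Anchors).** *There are $p_0>0$ and a Lipschitz density on $\mathbb R^6$, supported on a convex polytope, with the following property. Choose seven anchors by farthest-first traversal from a random sample point, and let $x$ be a further independent draw. With probability at least $p_0-o(1)$ as $m\to\infty$, some $\hat x$ consistent with $x$ has $\|x-\hat x\|=m^{-8/9}$.*

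Thus, for fixed $\delta<p_0$, no constant makes the original statement true. Our $k_0$ and $c$ are independent of $m$ and $\delta$, but we make no claim that they grow slowly with $d$. Section 3.1 treats every anchor count from $d+1$ upward.

### 1.1. Related Work

The only earlier argument we know for this rate is that of Anderton and Aslam. It has five steps:

1. Bound the weight of the gaps between sample distances.
2. Convert these weights to lengths.
3. Prove an ordering lemma for projections.
4. Bound the error along the line through two anchors by the law of cosines.
5. Add the bounds for $d$ such lines.

The last step treats orthogonal projections as coordinates in an oblique basis, which is not valid. For instance, $(0,1)$ has arbitrarily small projections onto both $(1,0)$ and $(\cos\phi,\sin\phi)$ as $\phi\to0$. The second step also needs care, since under a bounded density the distance interval $(0,r)$ has weight only $O(r^d)$.

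We keep their first step, a standard spacing bound, as Lemma 1. We replace steps 3–5 by the one-line identity (1), applied to a single anchor, so no directions need to be recombined. Lemma 2 and one volume estimate take the place of their net argument and their conversion of weights to lengths.

Subtracting squared distances, as in (1), is the classical device of trilateration. Perturbation bounds for trilateration appear in Arias-Castro (2017) and Arias-Castro, Javanmard and Pelletier (2020). Calafiore (2026) bounds the diameter of an intersection of shells through the least eigenvalue of the anchors' scatter matrix. These bounds take the range errors and the anchors' conditioning as inputs, whereas Theorem 1 must control both. Our Lemma 3 is an elementary bound of the same kind. The packing argument in Lemma 2 is due to Gonzalez (1985). We have not seen Theorem 2 elsewhere, nor the use of an equidistant point in the proof of Theorem 1.

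## 2. Proofs

### Notation Guide

- The *weight* of a set is its $\mu$-measure. Spheres and hyperplanes have weight zero, and balls centered in $K$ have positive weight.
- $B(o,r)$ is the open ball of radius $r$ about $o$.
- A *shell* about $a$ is a set $\{z:l<\|z-a\|<u\}$ with $0\le l<u$. It is *empty* if it contains no point of $\mathcal S=\{s_1,\dots,s_m\}$.
- $\theta:=\frac6m\ln\frac m\delta$.

### 2.1. Shell Weight Bounds

Because the anchors depend on the sample, we bound the shells about all sample points at once.

**Lemma 1 (Empty Shells).** *If $m\ge4$ and $\theta\le1$, then with probability at least $1-\delta/2$ every empty shell about a sample point has weight less than $\theta$.*

*Proof of Lemma 1.* For each pair $(i,j)$, allowing $i=j$, let $R_{ij}$ be the smallest shell about $s_i$ with inner radius $\|s_j-s_i\|$ and weight $\theta$, if one exists. Given $s_i$ and $s_j$, it is empty with probability at most
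$$(1-\theta)^{m-2}\le e^{-\theta m/2}=(\delta/m)^3.$$
By the union bound, with probability at least $1-\delta/2$ no $R_{ij}$ is empty.

An empty shell about $s_i$ stays empty when its inner radius is lowered to the largest value $\|s_j-s_i\|$ not exceeding it. If its weight were at least $\theta$, it would then contain $R_{ij}$. $\square$

### 2.2. Single-Shell Embedding Accuracy

Let $H$ be the hyperplane bisecting distinct points $x$ and $\hat x$. For any point $a$,
$$\Big|\|\hat x-a\|^2-\|x-a\|^2\Big|=2\Big|\Big\langle \hat x-x,\ \tfrac{x+\hat x}2-a\Big\rangle\Big|=2\|x-\hat x\|\operatorname{dist}(a,H).\tag{1}$$
So an anchor away from $H$ has a thick shell between $x$ and $\hat x$. The next lemma finds such an anchor near any prescribed point of $K$.

**Lemma 2 (Anchor Coverage).** *For each $r>0$ there are $\eta\in(0,r)$ and balls $B_1,\dots,B_N$ of positive weight with the following property. If $\mathcal S$ meets every $B_i$ and $|\mathcal A|\ge N$, then for every $p\in K$ and every hyperplane $H$, some anchor $a$ has $\|a-p\|<r$ and $\operatorname{dist}(a,H)\ge\eta$.*

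*Proof of Lemma 2.* Cover the compact set $K$ by finitely many open balls of diameter $r/2$ centered in $K$. Each has positive weight, so it contains $d+1$ affinely independent points of $K$. These finitely many simplices have positive width. Hence there is $\eta\in(0,r/2]$ such that each has a vertex at distance at least $2\eta$ from any given hyperplane. Using the ball that contains $p$, it now suffices to show that every point of $K$ is within $\eta$ of an anchor.

Cover $K$ by open balls $B_1,\dots,B_N$ of diameter $\eta/2$ centered in $K$. If $\mathcal S$ meets them all, every point of $K$ is within $\eta/2$ of some $s\in\mathcal S$. Suppose $s$ were at distance at least $\eta/2$ from all anchors. By the traversal rule, each anchor was then at least that far from its predecessors. So $\mathcal A\cup\{s\}$ would have more than $N$ points with no two in the same $B_i$, which is impossible. $\square$

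It remains to make the thick shell pass through the ball on which the density is bounded below. Connectedness lets us do this.

*Proof of Theorem 1.* Rescale so that $D=1$. Let the density be at least $\lambda$ on an open ball $B\subseteq K$ of radius $12r$, and apply Lemma 2 with this $r$. Let $\sigma>0$ be the surface measure of the set of unit vectors at distance less than $r$ from a fixed unit vector (counting measure if $d=1$). Set
$$\kappa=\tfrac23\lambda\sigma r^{d-1}\eta,\qquad q=\min_i\mu(B_i),\qquad k_0=\max\{N,4\},\qquad c=\frac6{\min\{q,\kappa\}}.$$
The condition on $m$ says that $\theta\le\min\{q,\kappa\}$. So $\mathcal S$ misses some $B_i$ with probability at most $Ne^{-\theta m}\le m(\delta/m)^6\le\delta/2$. The conclusions of both lemmas therefore hold with probability at least $1-\delta$, and we assume them from now on.

Let $\hat x$ be consistent with $x\in K$, with $t=\|x-\hat x\|>0$ and bisector $H$. Moving the center of $B$ a distance $6r$ directly away from $x$ gives a point $o$ with $B(o,6r)\subseteq B$ and $\|o-x\|\ge6r$. The function $z\mapsto\|z-x\|-\|z-o\|$ changes sign on the connected set $K$, so some $p\in K$ has $\|p-x\|=\|p-o\|\ge3r$. Let $a$ be the anchor that Lemma 2 gives for $p$ and $H$. Then
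$$\|x-a\|>2r,\qquad\|o-a\|>2r,\qquad\big|\|x-a\|-\|o-a\|\big|<2r.$$

By consistency, the shell $R$ about $a$ between the radii $\|x-a\|$ and $\|\hat x-a\|$ is empty. These radii sum to at most $2+t$, so by (1) they differ by at least
$$\frac{2t\eta}{2+t}\ \ge\ \ell:=\tfrac23\eta\min\{t,1\}.$$

Let $I$ be the open interval of length $\ell<r$ that lies between the two radii and has $\|x-a\|$ as an endpoint. Put $e=(o-a)/\|o-a\|$. For $\tau\in I$ and any unit vector $v$ with $\|v-e\|<r$, we have $\tau>r$ and
$$\|a+\tau v-o\|\le\big|\tau-\|o-a\|\big|+\|o-a\|\,\|v-e\|<3r+r.$$
These points $a+\tau v$ therefore lie in $R\cap B$. In polar coordinates about $a$, they fill a volume of at least $\sigma r^{d-1}\ell$. By Lemma 1,
$$\kappa\min\{t,1\}=\lambda\sigma r^{d-1}\ell\le\mu(R)<\theta\le\kappa.$$
Hence $t<1$, and $t<\theta/\kappa\le\frac cm\ln\frac m\delta$. $\square$

## 3. Additional Results

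This section concerns small anchor sets. The proof of Theorem 1 does not use it.

### 3.1. Accuracy with Few Anchors

Let $w$ be the *width* of $\mathcal A$, the least distance between two parallel hyperplanes enclosing it. When $\mu$ has a density and $|\mathcal A|\ge d+1$, we have $w>0$ almost surely. The following lemma replaces the bound $4d\gamma$ that Anderton and Aslam give for shells of thickness $\gamma$.

**Lemma 3 (Width Bound).** *If $w>0$, and $\|x-a\|\le D$ and $\big|\|\hat x-a\|-\|x-a\|\big|\le\gamma$ for all $a\in\mathcal A$, then $\|x-\hat x\|\le(2D+\gamma)\gamma/w$.*

*Proof of Lemma 3.* If $\hat x\ne x$, some anchor is at distance at least $w/2$ from their bisector. For that anchor, the left side of (1) is at most $(2D+\gamma)\gamma$. $\square$

If one grants their conversion from weight to length, then $\gamma=O(\theta)$. Lemmas 1 and 3 alone then give their rate for any $d+1$ or more anchors, with a factor $1/w$. Without that assumption, we obtain the following.

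**Corollary 1.** *Let $\mu$ have a density and support of diameter $D<\infty$. Let $|\mathcal A|=k\ge d+1$ and $4k\theta\le\delta<1$, and draw $x$ from $\mu$ independently of $\mathcal S$. With probability at least $1-\delta$, every $\hat x$ consistent with $x$ satisfies*
$$\|x-\hat x\|\le\frac{144\,kD^2}{\delta\,w\,m}\ln\frac m\delta.$$

*Proof of Corollary 1.* The hypotheses imply those of Lemma 1, whose conclusion we assume. Split $[0,D]$ into $J=\lfloor\delta/(4k\theta)\rfloor\ge\delta/(8k\theta)$ equal cells. Fix an anchor and a cell. Up to null sets, the radii in the cell that are not strictly between two sample distances in that cell form at most two empty shells.

So, except with probability $2kJ\theta\le\delta/2$, the distance from $x$ to each anchor is bracketed by sample distances within its cell. Lemma 3 with $\gamma=D/J$ then bounds the error by $3D^2/(Jw)$. $\square$

### 3.2. Failure with Few Anchors

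Finally, we show that farthest-first traversal can choose anchors that are nearly degenerate.

*Proof of Theorem 2.* Let
$$g(z)=1-\sum_{i=1}^3|z_i|-2\sum_{i=4}^6|z_i|,\qquad K=\{z\in\mathbb R^6:g(z)\ge0\},$$
and let $\mu$ have density proportional to $\max\{g,0\}$. Put $V=\{\pm e_1,\pm e_2,\pm e_3\}$ and $h=m^{-1/8}$, with $m$ so large that $h\le0.01$.

For $b\in V$, the map $z\mapsto b+\frac h2(z-b)$ sends $K$ to a subset of $K$ within distance $h$ of $b$. It multiplies volume by $(h/2)^6$ and, by concavity, multiplies $g$ by at least $h/2$. The image thus has weight at least $(h/2)^7$. Since $mh^7\to\infty$, with probability $1-o(1)$ every $b\in V$ has a sample point $s_b$ within distance $h$. With probability $p_0:=\mu(B(0,0.01))>0$, the first anchor satisfies $\|a_1\|<0.01$. Assume both events.

We claim that the next six anchors lie within $9h$ of distinct members of $V$. Suppose this holds for those chosen so far, and call their vertices *used*. Let $z$ be the next anchor, and let $F$ denote distance to the current anchors. For unused $b$, the anchor nearest to $s_b$ is $a_1$, because $\|s_b-a_1\|\le1.02<\sqrt2-10h$. Hence
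$$\|z-a_1\|\ge F(z)\ge F(s_b)\ge\|b-a_1\|-h\ge0.98\qquad\text{for every unused }b.\tag{2}$$

Since $\|z\|_1\le1$, it follows that $\|z\|_\infty\ge\|z\|^2\ge0.97^2>0.94$. The last three coordinates of $z$ have size at most $1/2$, so some $b\in V$ has $\langle z,b\rangle=\|z\|_\infty=1-\alpha$ with $\alpha<0.06$. The other coordinates have total size at most $\alpha$, so $\|z-b\|\le\sqrt2\alpha<0.09$. This $b$ is unused, since otherwise $F(z)\le0.18$. Applying (2) to it gives
$$-3h\le\|z-a_1\|^2-\|b-a_1\|^2=\|z\|^2-1+2\langle b-z,a_1\rangle\le-\alpha+0.03\alpha.$$
Thus $\alpha\le6h$ and $\|z-b\|\le9h$, which proves the claim.

Now draw $x$, and choose a unit vector $v\in\mathbb R^6$ orthogonal to the five vectors $e_1,e_2,e_3,a_1,x$. By the claim, $|\langle v,a\rangle|\le9h$ for all seven anchors. Let $\hat x=x+tv$ with $t=m^{-8/9}\le h$. For every anchor $a$,
$$\big|\|\hat x-a\|^2-\|x-a\|^2\big|=\big|t^2-2t\langle v,a\rangle\big|\le19th=19m^{-73/72}=:\Delta.$$
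So $\hat x$ has the same rank as $x$ at every anchor unless
$$\big|\|x-a\|^2-\|s-a\|^2\big|\le\Delta$$
for one of the $7m$ pairs $(a,s)\in\mathcal A\times\mathcal S$.

Given $\mathcal S$, each such event has probability $O(\Delta)$. Indeed, the density is bounded, $\|s-a\|\le2$, and a ball of squared radius $y$ in $\mathbb R^6$ has volume proportional to $y^3$. The total probability is $O(m^{-1/72})=o(1)$. $\square$
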